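# Online Loop-free Stochastic Shortest Paths with Arbitrary Controllers and Changing Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online loop-free stochastic shortest-path problem when the state space is too large to enumerate and the transitions, like the rewards, are unknown and change arbitrarily between episodes. The agent sees only its path and its total reward, and competes with an arbitrary finite class $\Pi$ of policies. Our one structural assumption is due to Neu, György and Szepesvári (2010): within an episode, the probabilities with which two policies reach a state differ by a factor of at most $\kappa$. For every fixed $\kappa$ we obtain regret $\mathrm{poly}(L,|\mathcal A|)\sqrt{T\ln|\Pi|}$ whenever a member of $\Pi$ is optimal in all episodes. Here $T$ is the number of episodes, $L$ is their length and $\mathcal A$ is the action set. With no condition on $\Pi$, the average regret falls below $\delta$ after $(L|\mathcal A|)^{\mathcal O(\ln(1/\delta))}\ln|\Pi|$ episodes. Earlier guarantees of this generality are exponential in $L$, even for a fixed environment. We also prove that the factor $\ln(1/\delta)$ is necessary, that the degree of the polynomial must grow as $\exp(\kappa^{\Theta(1)})$, and that either half of the assumption alone leaves the problem exponentially hard.

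## 1 Introduction

Suppose that a retailer must choose among a large number of ordering rules. A rule may consult the stock, the weather and the whole price history of the season, so no state is likely to occur twice. The market determines both the revenue and the demand. It therefore affects the transitions as well as the rewards, and it behaves differently every season. The retailer does know that its influence is limited: changing the rule makes no situation overwhelmingly more or less likely. Is this enough to find a good rule?

Neu, György and Szepesvári (2010) proposed to treat such tasks by fixing a rich class of controllers and competing with its best member. They solved a special case, the online loop-free stochastic shortest-path (O-SSP) problem, in which the transitions are known and fixed and each state has its own bandit algorithm. Their Theorem 5 measures the influence of the controller by
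$$\kappa=\max_x\frac{\max_\pi\mu_\pi(x)}{\min_\pi\mu_\pi(x)},$$
where $\mu_\pi(x)$ is the probability that policy $\pi$ visits $x$. The resulting regret bound is of order $\kappa L|\mathcal X|\sqrt{T|\mathcal A|}$, where $\mathcal X$ is the state space. They left open the cases of unknown transitions and of very large state spaces. They also noted that the algorithms of Yu and Mannor (2009) for changing transitions are not consistent.

We show that a bound on $\kappa$ suffices to handle these three difficulties together. Let $G_T(\pi)$ be the total shortfall of $\pi$ relative to the optimal policies of the individual episodes. For any $\delta\in(0,1]$, the regret of our algorithm against every $\pi\in\Pi$ is at most
$$\delta\,G_T(\pi)+(L|\mathcal A|)^{e^{\mathcal O(\kappa)}\ln(2/\delta)}\sqrt{T\ln|\Pi|}$$
(Theorem 4). The number of states does not appear. No model, class of value functions, simulator or closure property of $\Pi$ is required. Taking $\delta=1$ gives square-root regret when $G_T(\pi)=0$, while a small $\delta$ gives small average regret in all cases (Corollary 5). The bound extends to switching policies (Theorem 6).

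The form of this bound is essentially forced. The exponent must grow with $\ln(1/\delta)$, and it must be exponential in a power of $\kappa$ even when $\Pi$ contains an optimal policy (Theorem 7). Moreover, if visiting probabilities are bounded only from above, as in the usual concentrability assumption, or only from below, then exponentially many episodes are needed (Proposition 10).

Three lines of earlier work are relevant. For fixed transitions and small state spaces, the O-SSP problem is now well understood. Zimin and Neu (2013) removed $\kappa$, Jin et al. (2020) treated unknown transitions, and Li and Tsuchiya (2026) and Zhang (2026) reached the minimax rate $L\sqrt{|\mathcal X||\mathcal A|T}$ up to logarithms. These bounds are vacuous when states do not recur.

Changing transitions make the problem computationally hard (Abbasi-Yadkori et al., 2013), and with bandit feedback exponentially many episodes are needed in general (Tian et al., 2021). The known upper bounds pay for the total amount of change (Jin et al., 2023), or are exponential in the horizon (Wang et al., 2026) or in the number of changing layers (Schlisselberg et al., 2026). We allow every layer to change completely in every episode.

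Closest to this paper is the work on learning with an arbitrary policy class in a fixed environment. Importance sampling needs order $|\mathcal A|^L\ln|\Pi|$ episodes (Kearns et al., 1999). Polynomial bounds have required a class closed under policy improvement (Kakade and Langford, 2002; Bagnell et al., 2003), a class with special combinatorial structure (Jia et al., 2023), dynamics of constant rank (Sekhari et al., 2021), or few latent states together with a simulator (Krishnamurthy et al., 2025). The last of these papers also proves an exponential lower bound under concentrability; see Li (2026) for further work on its reset model. When $\Pi$ contains a policy that is optimal at every state, its analysis of policy search by dynamic programming gives a bound of order $\kappa^{\mathcal O(L)}$ under our assumption. To our knowledge, no bound polynomial in $L$ was known even in this case.

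Our method is to continue the value analytically along the segment between two policies. Taylor expansions in the policy were studied by Tang et al. (2020) for nearby policies. Evaluating a function far from the origin through a conformal map is classical, and we use it in the manner of Barvinok (2016). The outer algorithm is a variant of **Exp4** (Auer et al., 2002). The main new step is Lemma 1, which bounds the continuation on a complex region that does not shrink with $L$.

## 2 Problem definition

The state space $\mathcal X$ is a union of disjoint finite layers $\mathcal X_0,\dots,\mathcal X_L$, and $\mathcal A$ is finite with $|\mathcal A|\ge2$. An *instance* $M=(\iota,P,r)$ consists of an initial distribution $\iota$ on $\mathcal X_0$, transition probabilities $P(x'|x,a)$ from each layer to the next, and nonnegative rewards $r(x,a,x')$. We scale the rewards so that every path has total reward at most one.

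A policy $\pi$ takes action $a$ in state $x$ with probability $\pi(a|x)$. Let $v^\pi$ be its expected total reward, and let $v^*$ be the maximum over all policies. The *gap* of $\pi$ is $g^\pi=v^*-v^\pi\in[0,1]$.

The agent is given a class $\Pi$ of $N\ge2$ policies. An arbitrary sequence $M_1,\dots,M_T$ is fixed in advance and is never revealed. A subscript $t$ refers to $M_t$. In episode $t$ the agent traverses a path in $M_t$ and observes its total reward $\mathbf R_t$. The *regret* against $\pi$ and the *total gap* of $\pi$ are
$$\hat L_T(\pi)=\sum_{t=1}^T\big(v_t^\pi-\mathbb E[\mathbf R_t]\big),\qquad G_T(\pi)=\sum_{t=1}^Tg_t^\pi .$$

A *blend* of two policies $\sigma$ and $\pi$ is a policy of the form
$$(1-\theta(x))\,\sigma(\cdot|x)+\theta(x)\,\pi(\cdot|x),\qquad\theta:\mathcal X\to[0,1].$$
Let $\alpha(x)$ and $\beta(x)$ be the smallest and largest probabilities of visiting $x$ under such a blend. For $\kappa\ge1$, the pair $(\sigma,\pi)$ is **$\kappa$-balanced** in $M$ if $\beta(x)\le\kappa\alpha(x)$ for all $x$. A class is $\kappa$-balanced if all its pairs are, and an instance is $\kappa$-balanced if the class of all policies is.

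The last condition is that of Neu et al. (2010). Our upper bounds need only the class $\Pi$ to be balanced, while the instances in Theorem 7 are balanced for all policies.

For example, let the state consist of an uncontrolled component, which may have arbitrarily long memory, and a controlled component. The instance is $\kappa$-balanced if the probability of each next value of the controlled component varies by a factor of at most $\kappa$ as its current value and the action vary. It is also enough that $P(x'|x,a)\le\kappa^{1/L}P(x'|x,a')$ for all arguments. In this second example the effect of an action need never fade.

The next lemma carries most of the analysis.

**Lemma 1** *Let $(\sigma,\pi)$ be $\kappa$-balanced and put $B=g^\sigma+g^\pi$.*

*(i) Every blend of $\sigma$ and $\pi$ has gap at most $\kappa B$.*

*(ii) The function $f(z)=g^{(1-z)\sigma+z\pi}$, $z\in[0,1]$, is a polynomial. It satisfies $|f(z)|\le3\kappa B$ at every complex $z$ within distance $1/(2\kappa)$ of $[0,1]$.*

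**Proof:** Let $v^*(x)$ and $q^*(x,a)$ be the optimal value and action-value functions. For a policy $\rho$ put
$$\Delta_\rho(x)=\sum_a\rho(a|x)\big(v^*(x)-q^*(x,a)\big)\ge0,$$
with $\Delta_\rho=0$ on $\mathcal X_L$. Telescoping along a path gives the performance difference identity $g^\rho=\sum_x\mu_\rho(x)\Delta_\rho(x)$ (Kakade and Langford, 2002). Hence
$$\sum_x\alpha(x)\big(\Delta_\sigma(x)+\Delta_\pi(x)\big)\le B.\tag{1}$$
A blend $\rho$ has $\mu_\rho\le\kappa\alpha$ and $\Delta_\rho\le\Delta_\sigma+\Delta_\pi$, which proves (i).

For (ii), discard the states that no blend reaches, so that $\alpha>0$. Let $P_0$ and $P_1$ be the state transition matrices of $\sigma$ and $\pi$, with zero rows on $\mathcal X_L$. Put $D=P_1-P_0$ and $P_z=P_0+zD$. The matrix $P_z$ is nilpotent, so the row vector $\mu_z=\iota(I-P_z)^{-1}$ is polynomial in $z$. So is
$$f(z)=\sum_x\mu_z(x)\big((1-z)\Delta_\sigma(x)+z\Delta_\pi(x)\big).\tag{2}$$

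Fix $u\in[0,1]$ and let $K=D(I-P_u)^{-1}$. Since $\mu_z(I-P_u)=\iota+(z-u)\mu_zD$, we have
$$\mu_z=\mu_u+(z-u)\mu_zK.\tag{3}$$
We claim that
$$\sum_x\alpha(x)|K(x,y)|\le\beta(y)-\alpha(y)\qquad\text{for every }y.\tag{4}$$

Take any real row vector $\nu$ in the box $-u\alpha\le\nu\le(1-u)\alpha$, and set $m=\mu_u+\nu K$. Then
$$m=\iota+mP_u+\nu D.$$
We construct, layer by layer, a blend whose visiting probabilities are $m$. On $\mathcal X_0$ we have $m=\iota$. Suppose that $\theta$ has been chosen before layer $l$ and produces $m$ up to layer $l$. Then $m\ge\alpha$ on $\mathcal X_l$, so
$$\theta(x)=u+\nu(x)/m(x)\in[0,1],\qquad x\in\mathcal X_l.$$
With this choice, a state $y\in\mathcal X_{l+1}$ is visited with probability $(mP_u+\nu D)(y)=m(y)$. This completes the induction.

It follows that $\mu_u(y)+(\nu K)(y)\in[\alpha(y),\beta(y)]$ throughout the box. The sides of the box have lengths $\alpha(x)$, so $(\nu K)(y)$ ranges over an interval of length $\sum_x\alpha(x)|K(x,y)|$. This proves (4).

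For complex vectors define $\|m\|=\max_x|m(x)|/\alpha(x)$. By (4), $\|mK\|\le\kappa\|m\|$. If $|z-u|\le1/(2\kappa)$, then (3) gives $\|\mu_z\|\le\kappa+\|\mu_z\|/2$, and so $\|\mu_z\|\le2\kappa$. Both $|z|$ and $|1-z|$ are at most $3/2$. Now (ii) follows from (1) and (2). ■

## 3 Sequential prediction with expert advice

Each member of $\Pi$ will serve as an expert. Given gain vectors $y_t\in\mathbb R^\Pi$ and a rate $\eta>0$, exponential weighting uses the distributions
$$p_t(\pi)\propto\exp\Big(\eta\sum_{s<t}y_s(\pi)\Big).\tag{5}$$
We need its standard second-order guarantee (cf. Auer et al., 2002), for gains of either sign.

**Lemma 2** *If $\eta y_t(\pi)\le1$ for all $t$ and $\pi$, then for every $\pi\in\Pi$,*
$$\sum_{t=1}^T\big(y_t(\pi)-\langle p_t,y_t\rangle\big)\le\frac{\ln N}{\eta}+\eta\sum_{t=1}^T\langle p_t,y_t^2\rangle .$$

**Proof:** The sum $\sum_t\ln\langle p_t,e^{\eta y_t}\rangle$ telescopes and is at least $\eta\sum_ty_t(\pi)-\ln N$. Bound each term from above using $e^x\le1+x+x^2$ for $x\le1$ and $\ln(1+x)\le x$. ■

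## 4 Extrapolation from short splices

For $S\subseteq\{0,\dots,L-1\}$, the *splice* $\sigma\oplus_S\pi$ follows $\pi$ in the layers of $S$ and $\sigma$ elsewhere. Let $v^{(j)}(\sigma,\pi)$ be its value averaged over all $S$ of size $j$. Importance sampling can estimate this quantity at a cost of $|\mathcal A|^j$ in place of $|\mathcal A|^L$. We now show that splices whose size does not depend on $L$ nearly determine $v^\pi$.

**Proposition 3** *Let $\varepsilon\in(0,1)$ and*
$$k=\big\lceil2e^{4\kappa}\big(4\kappa+\ln(6\kappa/\varepsilon)\big)\big\rceil.\tag{6}$$
*There are real numbers $c_j$, $0\le j\le\min\{k,L\}$, depending only on $\kappa$, $\varepsilon$ and $L$, such that $C=\sum_j|c_j|$ lies in $[1,(2L+1)^k]$ and every $\kappa$-balanced pair satisfies*
$$\Big|v^\pi-\sum_jc_j\,v^{(j)}(\sigma,\pi)\Big|\le\varepsilon\,(g^\sigma+g^\pi).$$

**Remark:** The error is proportional to the gaps, so it shrinks as the agent improves. This is why a constant $\varepsilon$ can give square-root regret.

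**Proof:** Let $f(z)=\sum_mf_mz^m$ and $B$ be as in Lemma 1. Put
$$\zeta=e^{-4\kappa},\qquad\psi(u)=-\frac{\ln(1-(1-\zeta)u)}{4\kappa},\qquad\varrho=\frac{1-\zeta/2}{1-\zeta}.$$
Then $\psi(0)=0$, $\psi(1)=1$, and the Taylor coefficients of $\psi$ are nonnegative.

For $|u|\le\varrho$, the number $1-(1-\zeta)u$ has positive real part and modulus in $[\zeta/2,2]$. The distance from $\psi(u)$ to $[0,1]$ is therefore at most
$$\frac{\sqrt{(\ln2)^2+\pi^2/4}}{4\kappa}<\frac1{2\kappa}.$$
Write $f(\psi(u))=\sum_nb_nu^n$. Lemma 1 and Cauchy's inequality give $|b_n|\le3\kappa B\varrho^{-n}$. Since $\varrho-1\ge\ln\varrho\ge\zeta/2$,
$$\Big|f(1)-\sum_{n\le k}b_n\Big|\le\frac{3\kappa B\varrho^{-k}}{\varrho-1}\le\frac{6\kappa B}{\zeta}e^{-k\zeta/2}\le\varepsilon B.\tag{7}$$
Let $\omega_m$ be the sum of the Taylor coefficients of $\psi^m$ of order at most $k$. Then $\omega_0=1$, $0\le\omega_m\le\psi(1)^m=1$, and
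$$\sum_{n\le k}b_n=\sum_{m\le k}\omega_mf_m.$$

It remains to express $f_m$ through splices. For $z\in[0,1]$, following $(1-z)\sigma+z\pi$ amounts to placing each layer in $S$ independently with probability $z$. With $g^{(j)}=v^*-v^{(j)}(\sigma,\pi)$, this gives
$$f(z)=\sum_{j=0}^L\binom Ljz^j(1-z)^{L-j}g^{(j)}.$$
Hence $f_m=0$ for $m>L$, and for $m\le L$,
$$f_m=\binom Lm\sum_{j=0}^m(-1)^{m-j}\binom mjg^{(j)}.$$
Define
$$c_j=\sum_{m=j}^{\min\{k,L\}}(-1)^{m-j}\omega_m\binom Lm\binom mj.$$
Then (7) reads $|g^\pi-\sum_jc_jg^{(j)}|\le\varepsilon B$. The binomial theorem gives $\sum_jc_j=\omega_0=1$, so gaps may be replaced by values. Finally, $1\le C\le\sum_{m\le k}\binom Lm2^m\le(2L+1)^k$. ■

## 5 Bandit O-SSP

The algorithm usually follows a policy drawn from its current weights. Occasionally it draws a second policy, the *donor*, and follows it in a few random layers. Because the donor also comes from the current weights, exploration becomes cheap as these weights improve.

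Fix $\delta\in(0,1]$, take $k$, $c_j$ and $C$ from Proposition 3 with $\varepsilon=\delta/10$, and set
$$\gamma=\frac\varepsilon\kappa,\qquad\Lambda=\frac{(2L+1)^{2k}|\mathcal A|^k}{\gamma},\qquad\eta=\sqrt{\frac{\ln N}{2\Lambda T}},\qquad\lambda=\min\{\eta\Lambda,1/2\}.$$

---

**Algorithm 1** Exponential weights with splicing.

For $t=1,\dots,T$:

1. Compute $p_t$ by (5) from the estimates $\hat{\mathbf v}_1,\dots,\hat{\mathbf v}_{t-1}$, and draw $\sigma_t\sim p_t$.
2. With probability $1-\gamma$, follow $\sigma_t$ and set $\hat{\mathbf v}_t\equiv0$.
3. Otherwise:

   (a) Draw $j$ with probability $|c_j|/C$, and draw a uniformly random set $S$ of $j$ layers.

   (b) With probability $\lambda$, let the donor $\pi'_t$ be the policy that chooses actions uniformly. Otherwise draw $\pi_t'\sim p_t$ independently.

   (c) Follow $\sigma_t\oplus_S\pi'_t$. Observe the path $(\mathbf x_l,\mathbf a_l)_l$ and the total reward $\mathbf R_t$.

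   (d) For every $\pi\in\Pi$, compute
   $$h(\pi)=\prod_{l\in S}\pi(\mathbf a_l|\mathbf x_l),\qquad\bar h=(1-\lambda)\langle p_t,h\rangle+\lambda|\mathcal A|^{-j},$$
   $$\hat{\mathbf v}_t(\pi)=\frac{C\,\mathrm{sign}(c_j)}{\gamma}\,\frac{h(\pi)}{\bar h}\,\mathbf R_t .$$

---

**Theorem 4** *Suppose that $\Pi$ is $\kappa$-balanced in each of $M_1,\dots,M_T$. Then for every $\pi\in\Pi$, Algorithm 1 satisfies*
$$\hat L_T(\pi)\le\delta\,G_T(\pi)+6\sqrt{\Lambda T\ln N},$$
*where $\Lambda\le(L|\mathcal A|)^{e^{\mathcal O(\kappa)}\ln(2/\delta)}$.*

**Remark:** The assumption compares policies within one episode and places no restriction on how different episodes are related. The algorithm uses states only to evaluate members of $\Pi$, and it makes $\mathcal O(L+kN)$ such evaluations per episode.

**Proof:** If $\eta\Lambda>1/2$, then $T<2\Lambda\ln N$ and the claimed bound exceeds $T$. We may therefore assume $\lambda=\eta\Lambda$. Write $\mathbb E_t$ for expectation given the first $t-1$ episodes, and put $\bar g_t=\sum_\pi p_t(\pi)g_t^\pi$.

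*Bias.* Condition also on $\sigma_t$, on entering step 3, and on $S$. Under $\sigma_t\oplus_S\pi$, a path $u$ has probability $b(u)h(\pi)$. Here $b(u)$ is the product of the initial probability, the transition probabilities, and the action probabilities outside $S$, so it does not depend on $\pi$. Taking the uniform policy as donor shows that $\sum_ub(u)=|\mathcal A|^j$.

The observed path has law $b(u)\bar h$. Hence the mean of $\mathbf R_th(\pi)/\bar h$ is the value of $\sigma_t\oplus_S\pi$. Averaging over $S$, $j$ and the decision to explore gives
$$\mathbb E_t[\hat{\mathbf v}_t(\pi)\mid\sigma_t]=\sum_jc_jv_t^{(j)}(\sigma_t,\pi).$$
By Proposition 3, $|\mathbb E_t[\hat{\mathbf v}_t(\pi)]-v_t^\pi|\le\varepsilon(\bar g_t+g_t^\pi)$ for all $\pi\in\Pi$. Consequently,
$$\mathbb E_t\big[\hat{\mathbf v}_t(\pi)-\langle p_t,\hat{\mathbf v}_t\rangle\big]\ge(1-3\varepsilon)\bar g_t-(1+\varepsilon)g_t^\pi.\tag{8}$$

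*Range and second moment.* Since $h\le1$ and $\bar h\ge\lambda|\mathcal A|^{-k}$, we have $|\hat{\mathbf v}_t|\le\Lambda/\lambda=1/\eta$. Also $\langle p_t,h^2\rangle\le\langle p_t,h\rangle\le2\bar h$. Under the conditioning above, the mean of $\langle p_t,h^2\rangle/\bar h^2$ is therefore at most $2\sum_ub(u)\le2|\mathcal A|^k$. Thus
$$\mathbb E_t\langle p_t,\hat{\mathbf v}_t^2\rangle\le\gamma\,(C/\gamma)^2\,2|\mathcal A|^k\le2\Lambda .$$
Lemma 2 and (8) now yield
$$(1-3\varepsilon)\,\mathbb E\sum_t\bar g_t\le(1+\varepsilon)G_T(\pi)+2\sqrt{2\Lambda T\ln N}.\tag{9}$$

*Cost of exploration.* A splice is a blend. By Lemma 1(i), the splice of two policies drawn from $p_t$ has expected gap at most $2\kappa\bar g_t$. A splice with the uniform donor has gap at most one. Hence
$$\mathbb E_t[v_t^*-\mathbf R_t]\le(1+2\gamma\kappa)\bar g_t+\lambda=(1+2\varepsilon)\bar g_t+\lambda .$$
Sum over $t$ and apply (9). For $\varepsilon\le1/10$,
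$$\frac{(1+2\varepsilon)(1+\varepsilon)}{1-3\varepsilon}\le1+10\varepsilon,\qquad\frac{1+2\varepsilon}{1-3\varepsilon}\le\frac{12}7 .$$
Since $\lambda T=\sqrt{\Lambda T\ln N/2}$, we obtain
$$\sum_t\big(v_t^*-\mathbb E[\mathbf R_t]\big)\le(1+\delta)G_T(\pi)+6\sqrt{\Lambda T\ln N}.$$
Subtracting $G_T(\pi)$ gives the regret bound. The estimate of $\Lambda$ follows from (6). ■

**Corollary 5** *Under the assumption of Theorem 4, the following hold.*

*(a) If a member of $\Pi$ is optimal in every episode, then with $\delta=1$ the regret against every policy is at most $(L|\mathcal A|)^{e^{\mathcal O(\kappa)}}\sqrt{T\ln N}$.*

*(b) For any $\Pi$, we have $\max_{\pi\in\Pi}\hat L_T(\pi)\le2\delta T$ as soon as $T\ge36\Lambda\delta^{-2}\ln N$.*

**Remark:** The main assumption of Neu et al. (2010) is that every policy reaches every state with probability at least $\alpha>0$. It gives $\kappa\le1/\alpha$ and $|\mathcal X|\le(L+1)/\alpha$. Let $\Pi$ consist of all deterministic policies, so that $\ln N\le|\mathcal X|\ln|\mathcal A|$. This class contains a best stationary policy in hindsight, since $\sum_tv_t^\pi$ is affine in each $\pi(\cdot|x)$. For fixed $\alpha$ and $\delta$, part (b) thus matches that policy to within $2\delta$ after $\mathrm{poly}(L,|\mathcal A|)$ episodes, even though the transitions are unknown and change arbitrarily.

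**Proof:** Apply Theorem 4 with $G_T(\pi)=0$ for (a) and with $G_T(\pi)\le T$ for (b). ■

When the environment changes, the optimal controller may change with it. For a sequence $\pi_{1:T}$ of policies, define $\hat L_T(\pi_{1:T})$ and $G_T(\pi_{1:T})$ by using $\pi_t$ in episode $t$.

**Theorem 6** *Under the assumption of Theorem 4, for each $m\ge1$ there is an algorithm such that every sequence $\pi_{1:T}\in\Pi^T$ with at most $m$ constant segments satisfies*
$$\hat L_T(\pi_{1:T})\le\delta\,G_T(\pi_{1:T})+6\sqrt{\Lambda Tm\ln(NT)}.$$

**Proof:** Run Algorithm 1 with these sequences as experts. There are at most $(NT)^m$ of them. The analysis of episode $t$ involves only the policies recommended for that episode, and these belong to $\Pi$. ■

## 6 Lower bounds

In this section $\mathcal A=\{-1,+1\}$, and $\Pi$ consists of the $2^L$ open-loop policies $b\in\{-1,+1\}^L$, so $\ln N\le L$. The same instance is used in every episode, and the agent may observe each reward separately. The state space may depend on the parameters, but not on the algorithm.

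**Theorem 7** *There are universal constants $c>0$ and $\kappa_0$ such that the following hold for every $\kappa\ge\kappa_0$.*

*(a) Let $L$ be sufficiently large and $T\le L^{\exp(c\kappa^{1/6})}$. Every algorithm has regret at least $T/16$ on some $\kappa$-balanced instance in which a member of $\Pi$ is optimal at every state.*

*(b) Let $0<\varepsilon\le1/\kappa$, let $L$ be sufficiently large, and let $T\le L^{\exp(c\kappa^{1/3})\ln(1/\varepsilon)}$. Every algorithm has regret at least $\varepsilon T$ against a member of $\Pi$ on some $\kappa$-balanced instance.*

**Remark:** Both exponents in Corollary 5 are therefore optimal up to replacing $\kappa$ by a power of itself. By (b), the term $\delta G_T(\pi)$ cannot be removed from Theorem 4 while keeping a polynomial dependence on $L$.

The proof needs two lemmas. The first conceals the states by random labels, as in Sekhari et al. (2021) and Krishnamurthy et al. (2025). Call an instance *terminal* if its only reward is a bit determined by the final state. Write $F(b)$ for the value of the open-loop policy $b$, and $\mathbf 1$ for the policy that always plays $+1$.

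**Lemma 8** *Let $M$ be terminal, and suppose that $2^{-L}\sum_b|F(b)-m|\le d$ for some $m\in[0,1]$ and $d>0$. Then every algorithm has regret at least*
$$T\big(F(\mathbf 1)-m-2Td\big)$$
*against a member of $\Pi$ on some instance obtained from $M$ by exchanging the actions in some layers, splitting states into equally likely copies, and renaming states.*

**Remark:** These operations preserve bounds on ratios of visiting probabilities, because a policy on the copies acts as a randomized policy on the original states. They also preserve the existence of an optimal open-loop policy.

**Proof:** Draw $s\in\{-1,+1\}^L$ uniformly, and let action $a$ in layer $l$ have the effect of $as_l$. Split every state into $N'\ge\max\{T,(L+1)T/d\}$ copies, drawing the copy index uniformly at each step. Rename the states in each layer by an independent uniform permutation.

Reveal the permutations as states are visited. Until a copy index repeats within a layer, the observed names are uniform samples without replacement and carry no information. A repetition has probability at most $(L+1)T^2/N'\le Td$. Outside this event, the interaction coincides with a game in which the agent picks $a_t\in\{-1,+1\}^L$ and sees only the reward $\mathbb I\{U_t\le F(a_t\circ s)\}$. Here the $U_t$ are independent and uniform on $[0,1]$, and $\circ$ is the coordinatewise product.

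Compare this with the game whose rewards are $\mathbb I\{U_t\le m\}$. In that game $a_t$ is independent of $s$, so $a_t\circ s$ is uniform. The two games therefore first disagree in episode $t$ with probability at most $d$. It follows that the expected total reward in the original interaction is at most $Tm+2T^2d$. The policy $s$ earns $TF(\mathbf 1)$, so some realization of the random instance has the stated regret. ■

The second lemma is a partial converse to Lemma 1: balanced systems can realize any suitably small function that is analytic in a strip. We will apply it to functions that are very flat at the origin, an idea familiar from lower bounds for population recovery (Polyanskiy et al., 2017). For $b\in\{-1,+1\}^\ell$, let $\bar b$ be the average of its entries.

**Lemma 9** *Let $n\ge8$ be an integer and $w=4/n$. Let $\Phi$ be holomorphic near the strip $|\mathrm{Im}\,z|\le2w$, real on the real axis, and exponentially decaying in the strip. Suppose that*
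$$\int_{-\infty}^\infty|\Phi(u-2wi)|\,du\le w/2.\tag{10}$$
*For every $\ell$ there is a finite $n^3$-balanced system of $\ell$ steps whose last transition produces a bit $Y$, with $\mathbb P[Y=1]=1/2+\Phi(\bar b)$ under each open-loop policy $b$. Under every policy, $\mathbb P[Y=1]\in[1/4,3/4]$.*

**Proof:** Put $\varphi=2\pi/n$ and $q=1-n^{-2}$. At the start, draw $\xi\ge0$ with density $we^{-w\xi}$ and store it in the state. The state also holds a position in $\mathbb Z_n$, initially zero.

Each transition consists of an independent Poisson number of moves, with mean $\xi/(\ell q\sin\varphi)$. With probability $q$, a move adds the current action to the position. Otherwise it resets the position uniformly. Under an open-loop policy $b$, the final position $Z$ satisfies
$$\mathbb E[e^{i\varphi Z}\mid\xi]=\prod_l\exp\Big(\frac{\xi\,(qe^{i\varphi b_l}-1)}{\ell q\sin\varphi}\Big)=e^{-\chi\xi+i\xi\bar b},\qquad\chi=\frac{1-q\cos\varphi}{q\sin\varphi}.$$
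Since $1-q\cos\varphi\le(1+2\pi^2)/n^2$ and $q\sin\varphi\ge5.5/n$, we have $\chi\le w$.

Let $\hat\Phi(\xi)=\int\Phi(u)e^{-i\xi u}\,du$. Shifting the contour to $\mathrm{Im}\,z=-2w$ and using (10) gives $|\hat\Phi(\xi)|\le(w/2)e^{-2w\xi}$. We may thus let $Y=1$ with probability
$$\frac12+\frac1{\pi w}\mathrm{Re}\big[\hat\Phi(\xi)e^{(\chi+w)\xi}e^{i\varphi Z}\big]\in[1/4,3/4].$$
By Fourier inversion,
$$\mathbb P[Y=1]=\frac12+\frac1\pi\mathrm{Re}\int_0^\infty\hat\Phi(\xi)e^{i\xi\bar b}\,d\xi=\frac12+\Phi(\bar b).$$
These are finitely many expectations of bounded functions of $\xi$. By Carathéodory's theorem, a finitely supported law for $\xi$ preserves all of them.

Finally, fix $\xi$, a layer and any policy. The probability that no move has yet occurred does not depend on the policy. Given that a move has occurred, each position has probability at least $n^{-3}$, because the latest move may have been a reset to it. Hence the system is $n^3$-balanced. ■

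**Proof of Theorem 7:** Let $n=\lfloor(\kappa/3)^{1/3}\rfloor$ and $w=4/n$. For an integer $k$, chosen separately in the two parts, put
$$H(z)=\tanh^k\Big(\frac{\pi z}{8w}\Big).$$
Since $|\tanh v|\le1$ for $|\mathrm{Im}\,v|\le\pi/4$, we have $|H|\le1$ in the strip of Lemma 9. On the real axis $|H(z)|\le|nz|^k$. For uniform $b\in\{-1,+1\}^\ell$, Khintchine's inequality $\mathbb E|\bar b|^k\le(k/\ell)^{k/2}$ gives
$$\mathbb E|H(\bar b)|\le(n^2k/\ell)^{k/2}.\tag{11}$$

*Part (b).* Take
$$k=\big\lfloor e^{\pi n/16}\ln(1/\varepsilon)/6\big\rfloor,\qquad\Phi(z)=\frac w{12}e^{-z^2}H(z).$$
The integral in (10) is at most $(w/12)e\sqrt\pi<w/2$. Apply Lemma 9 with $\ell=L$, and let $Y$ be the reward.

We have $\tanh v\ge\exp(-3e^{-2v})$ whenever $e^{-2v}\le1/2$. Therefore
$$\Phi(1)\ge\frac w{33}\exp\big(-3ke^{-\pi n/16}\big)\ge\frac w{33}\sqrt\varepsilon\ge2\varepsilon,$$
where the last step uses $\varepsilon\le1/(3n^3)$ and that $n$ is large. By (11), Lemma 8 applies with $m=1/2$ and $d=(n^2k/L)^{k/2}$. For large $L$ and $T\le L^{k/3}$ we have $2Td\le\varepsilon$, which proves (b).

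*Part (a).* Let $k$ be the largest even integer not exceeding $\exp(\sqrt{n/88}-2)$, and take
$$\Phi(z)=2z\,(1-H(z)).$$
To check (10), let $z=u-2wi$ and $y=\pi|u|/(4w)$. For $\mathrm{Re}\,v\ge0$ and $|\mathrm{Im}\,v|\le\pi/4$ we have $|1-\tanh v|\le2e^{-2\mathrm{Re}\,v}$. As $H$ is even, this gives exponential decay in the strip and
$$|1-H(z)|\le2\min\{1,ke^{-y}\}.$$
Also $|z|\le2w(1+y)$. The integral in (10) is thus at most
$$\frac{64w^2}{\pi}\int_0^\infty(1+y)\min\{1,ke^{-y}\}\,dy=\frac{32w^2}\pi(2+\ln k)^2\le\frac w2 .$$

Form $J=\lceil k\log_2L\rceil$ consecutive blocks of $\ell=\lfloor L/J\rfloor$ layers, leaving any remaining layers idle. During block $j$, the state holds a bit $y_j$ and runs a fresh copy of the system of Lemma 9. The bit $y_1$ is a fair coin. If $y_j=1$, then $y_{j+1}$ is the output of block $j$; otherwise it is a fair coin.

At the start of the episode a *test layer* is drawn and stored in the state. With probability $2^{-j}$ it is uniform in block $j$. At that layer the process leaves the blocks and moves to one of two persistent states, *win* and *lose*. It wins with probability $1/4$ if $y_j=1$ and the action is $-1$, and with probability $3/4$ otherwise. With the remaining probability $2^{-J}$ there is no test, and the episode starts in *win* with probability $3/4$ and in *lose* otherwise. The reward is one for ending in *win*.

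The policy $\mathbf 1$ is optimal at every state, and $F(\mathbf 1)=3/4$. Given the test layer, each value of $y_j$ and each outcome of the test has probability in $[1/4,3/4]$ under every policy. Together with Lemma 9, this shows that the instance is $3n^3$-balanced, hence $\kappa$-balanced.

Now fix an open-loop policy $b$, and let $z_j$ be its average over block $j$. Let $p_j$ be the probability that $y_j=1$, given that block $j$ is reached. Then $p_1=1/2$ and $p_{j+1}=1/2+p_j\Phi(z_j)$, which also defines $p_{J+1}\in[0,1]$. We have
$$F(b)=\frac34-\frac14\sum_{j=1}^J2^{-j}p_j(1-z_j).$$
The choice of $\Phi$ gives $p_jz_j=p_{j+1}/2-1/4+p_jz_jH(z_j)$. Substituting this makes the sum telescope:
$$F(b)=\frac58+\frac{2^{-J}}{16}(2p_{J+1}+1)+\frac14\sum_{j=1}^J2^{-j}p_jz_jH(z_j).$$
Thus, up to order $k$, the benefit of better play in one block is cancelled by greater exposure to later tests.

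By (11), Lemma 8 applies with $m=5/8$ and
$$d=L^{-k}+(n^2k/\ell)^{k/2}=o(L^{-k/3}).$$
For large $L$ and $T\le L^{k/3}$, the regret is at least $T(1/8-2Td)\ge T/16$. Since $k/3\ge\exp(c\kappa^{1/6})$ for large $\kappa$, this proves (a). ■

Finally, both directions of the balance condition are needed. Let $\mu_{\rm u}$ denote the visiting probabilities of the uniform policy.

**Proposition 10** *Let $T\le(4/3)^L/4$. Under either of the following conditions alone, every algorithm has regret at least $T/4$ on some instance in which $\Pi$ contains an optimal policy:*

*(i) $\mu_\pi\le2\mu_{\rm u}$ for every policy $\pi$;*

*(ii) $\mu_\pi\ge\mu_{\rm u}/4$ for every policy $\pi$.*

**Proof:** For (i), the state holds a uniformly random set $S$ of layers and a sign, initially $+1$. In each layer of $S$ the sign is multiplied by the action. The reward is one if the final sign is positive. Once a layer of $S$ has passed, the uniform policy makes the two signs equally likely, so (i) holds. Averaging over $S$ gives $F(b)=\frac12+\frac12\mathbb I\{b=\mathbf 1\}$, so $\mathbf 1$ is optimal. Apply Lemma 8 with $m=1/2$ and $d=2^{-L-1}$.

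For (ii), each layer has a live state and a dead state, which are equally likely in layer zero. Playing $+1$ in a live state leads to the next live state. Every other transition into layer $l$ reaches the live state with probability $(3/4)^l/6$. The reward is one for ending alive, so $\mathbf 1$ is optimal and $F(\mathbf 1)\ge1/2$.

By induction, the uniform policy is alive in layer $l$ with probability at most $(3/4)^l/2$. Every policy is alive there with probability at least $(3/4)^l/6$, and dead with probability at least
$$\frac12\Big(1-\sum_{l\ge1}\frac{(3/4)^l}6\Big)=\frac14.$$
Hence (ii) holds. Apply Lemma 8 with $m=0$ and $d=(3/4)^L/2$. ■

## 7 Conclusions and future work

For a fixed value of the ratio $\kappa$ of Neu et al. (2010), any finite class of controllers can be learned to any fixed accuracy in a number of episodes polynomial in $L$, $|\mathcal A|$ and $\ln|\Pi|$. This holds for state spaces of any size and for arbitrarily changing dynamics. If the class contains an optimal controller, the regret has the square-root form familiar from bandits with expert advice.

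The guarantees are statistical. Like **Exp4**, the algorithm enumerates its experts, and the exponent in (6) is far too large for practical use. Theorem 7 shows that rapid growth in $\kappa$ is unavoidable, but the right power of $\kappa$ remains open. It would also be useful to adapt to an unknown $\kappa$, to replace enumeration by an optimization oracle, and to find further conditions under which the exponent is small.
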